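# LASSO and Dantzig Selector Equivalence for Bernoulli and Sub-Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—Asif and Romberg gave a coherence condition under which LASSO and the Dantzig selector (DS) share a solution path and reach an $S$-sparse signal in at most $S$ homotopy steps. For an $M\times N$ random matrix it requires $M$ of order $S^2\log N$. We show that $(2+\epsilon)S\log N$ measurements suffice for any fixed signal and any matrix with independent sub-Gaussian entries, including Bernoulli matrices. The constant 2 is optimal for every such ensemble, and the success probability inside the critical window has a universal limit. The equivalence also holds for noisy measurements of signals that are not sparse, with $S$ replaced by an effective sparsity. The main tool is a nonlinear Littlewood–Offord inequality for the LASSO constraints.**

## I. Introduction

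A basic task in compressive sensing is to estimate $x_0\in\mathbb R^N$ from
$$y=Ax_0+e, \tag{1}$$
where $A$ is an $M\times N$ matrix with columns $a_j$ and $e$ is noise. Two standard estimators are LASSO [2],
$$\text{minimize }\ \tau\|x\|_1+\tfrac12\|Ax-y\|_2^2, \tag{2}$$
and DS [3],
$$\text{minimize }\ \|x\|_1\ \text{ subject to }\ \|A^\top(Ax-y)\|_\infty\le\tau. \tag{3}$$

Asif and Romberg [1] introduced a property of $x_0$ called *$\delta$-shrinkability*. Without noise, it forces the two programs to have a common path with at most $S$ segments. Their main theorem, based on an argument of Fuchs [4], establishes it when $S\le\frac{\delta}{1+\delta}(1+1/\mu)$, where $\mu$ is the coherence of $A$. For Gaussian or Bernoulli matrices this means $M\gtrsim S^2\log N$. They left open whether $O(S\log N)$ measurements suffice for a fixed signal. The difficulty is that the supports visited by the path depend on $A$.

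Donoho and Tsaig [5] proved an $S$-step property under a coherence condition, and observed it in random experiments up to about $S=M/(2\log N)$. Other deterministic conditions for equivalence or monotonicity appear in [6]–[8]. For Gaussian matrices and a single $\tau$, the support recovery threshold $2S\log N$ is due to Wainwright [9]; Dossal et al. [10] also treat compressible signals. The universality results [11], [12] concern the LASSO estimate at a fixed $\tau$. Tropp and Gilbert [13] obtained $S$-step recovery by orthogonal matching pursuit from $O(S\log N)$ measurements, using the independence of the columns outside the support. That idea does not apply to the columns inside the support, which shrinkability also constrains.

The main contribution of this paper is to answer the question of [1] for all matrices with independent sub-Gaussian entries. We show that the threshold for $\delta$-shrinkability is
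$$M=2\delta^{-2}S\log N,$$
and we find the limiting probability at the threshold (Theorem 2). The sufficiency part comes from Theorem 1, which allows noise and assumes neither sparsity nor a minimum amplitude.

The proof compares the path with the one obtained by deleting a column. Such comparisons have been used for LASSO in [11], [14]. Here we must compare the *directions* of the two paths, which are discontinuous in the data. We do so by counting the nearly tight constraints, adapting Erdős's proof of the Littlewood–Offord inequality [15] and the use of Bernoulli decompositions for monotone functions [16].

## II. Preliminaries on Solution Paths and Random Matrices

Throughout, $\delta\in(0,1]$, $\epsilon>0$ and $K\ge1$ are fixed. Positive constants $c,C$ may depend on them. Unmarked norms are Euclidean or operator norms.

### A. Optimality conditions

A vector $x$ with residual $r=y-Ax$ solves (2) if and only if $A^\top r\in\tau\partial\|x\|_1$. We call $z\in\{0,\pm1\}^N$ a *pattern* of this solution if $z$ agrees with $\operatorname{sign}x$ on the support of $x$, and $\langle a_i,r\rangle=\tau z_i$ whenever $z_i\ne0$. This definition allows for ties, which do occur for discrete matrices.

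For $z$ with support $T$, let $d(z)$ equal $(A_T^\top A_T)^{-1}z_T$ on $T$ and zero elsewhere, and put $v(z)=Ad(z)$. The conditions of [1] are

H1. $A_T$ has full column rank,

H2. $|\langle a_j,v(z)\rangle|<\delta$ for all $j\notin T$,

H3. $\operatorname{sign}d(z)=z$.

The shrinkage procedure starts from $x=x_0$ and $z=\operatorname{sign}x_0$. It moves $x$ along $-d(z)$ until an entry vanishes, sets that entry of $z$ to zero, and repeats. Ties are broken by index. The signal is *$\delta$-shrinkable* if every $z$ encountered obeys H1–H3. The following certificate is the one used in [1].

**Lemma 1.** *If a solution $x$ of (2) has a pattern $z$ obeying H1–H3, then $x$ is the unique solution of (3).*

*Proof:* Every feasible $x'$ satisfies
$$\|x'\|_1\ge\langle v(z),Ax'\rangle\ge\langle v(z),y\rangle-\tau\|d(z)\|_1,$$
with equality for $x$. Equality forces $\operatorname{supp}x'\subseteq T$ and $A_T^\top(y-Ax')=\tau z_T$, hence $x'=x$. ■

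A sequence of sign vectors is *nested* if each arises from its predecessor by zeroing entries. If $z'$ arises from $z$ in this way, then $v(z')$ is the projection of $v(z)$ onto the span of the remaining columns, so
$$\|v(z)-v(z')\|^2=\|v(z)\|^2-\|v(z')\|^2. \tag{4}$$
Write $z^{-j}$ for $z$ with entry $j$ zeroed. For $j\in T$, let $\pi_j$ be the component of $a_j$ orthogonal to the other columns of $A_T$. Then
$$v(z)-v(z^{-j})=d_j(z)\pi_j,\qquad d_j(z)=\frac{z_j-\langle a_j,v(z^{-j})\rangle}{\|\pi_j\|^2}. \tag{5}$$
Thus H2 and H3 both follow from $X(z)<\delta$, where
$$X(z)=\max_{j\le N}|\langle a_j,v(z^{-j})\rangle|.$$

### B. Perturbing the data

The *problem on $J$* is (2) with $\tau=1$, with $x$ and its patterns restricted to be supported on $J$. Its residual is the projection of $y$ onto the convex set $\{r:\|A_J^\top r\|_\infty\le1\}$. Its fit $Ax$ depends only on $Py$, where $P$ projects onto the range of $A_J$. Hence, when the data change by $f$, the residual changes by $f-\phi$, where
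$$\phi=P\phi,\qquad\|\phi\|\le\|Pf\|,\qquad\|f-\phi\|\le\|f\|. \tag{6}$$

Let $\chi$ clip each entry to $[-1,1]$, and let $\eta(u)=u-\chi(u)$. With $u=x_J+A_J^\top r$, optimality gives $x_J=\eta(u)$ and $A_J^\top r=\chi(u)$. The *gap* of $i\in J$ is $\gamma_i=\big||u_i|-1\big|$. We write $G=A_J^\top A_J-I$.

**Lemma 2.** *Assume $\|G\|\le1/4$. Let $z,z'$ be patterns of the problem on $J$ for the data $y$ and $y+f$, and let $\Delta=\{i:z_i\ne z_i'\}$. Let $\gamma$ be the gaps for $y$, let $\Pi$ be the coordinate projection onto $\operatorname{supp}z$, and put $W=A_J(I+\Pi G)^{-1}$. Then $\|W\|\le2$ and*
$$\|\gamma_\Delta\|\le\tfrac32\|W_\Delta^\top f\|, \tag{7}$$
$$v(z')-v(z)=W_\Delta\beta\quad\text{with}\quad\|\beta\|_\infty\le2+\|Gd(z')\|_\infty. \tag{8}$$
*Moreover, every sign vector $z$ supported on $J$ and every $j$ satisfy*
$$\|Gd(z)\|_\infty+\|Gd(z^{-j})\|_\infty+\|v(z)-v(z^{-j})\|\le C(1+X(z)). \tag{9}$$

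*Proof:* We have $\|W\|\le\frac43\sqrt{5/4}<2$. The vector $q=\eta(u')-\eta(u)-\Pi(u'-u)$ is supported on $\Delta$, and $|q_i|\le|u_i'-u_i|$. Subtracting two copies of $A_J^\top y=u+G\eta(u)$ gives
$$u'-u=W^\top f-(I+G\Pi)^{-1}Gq.$$
Since $\|(I+G\Pi)^{-1}G\|\le1/3$, we get $\|(u'-u)_\Delta\|\le\frac32\|W_\Delta^\top f\|$. For $i\in\Delta$, the closed interval between $u_i$ and $u_i'$ contains $1$ or $-1$. This proves (7).

Next, $(I+\Pi G)d(z)=z$, and likewise for $z'$ with its projection $\Pi'$. So (8) holds with $\beta=z'-z+(\Pi-\Pi')Gd(z')$, which is supported on $\Delta$.

Finally, (5) gives $\|d(z)\|_\infty\le\frac43(1+X(z))$ and $\|d(z)-d(z^{-j})\|\le C|d_j(z)|$. Entry $i$ of $Gd(z)$ is $z_i-d_i(z)$ if $z_i\ne0$, and $\langle a_i,v(z)\rangle$ otherwise. This proves (9). ■

### C. Sub-Gaussian matrices

From now on $A_{mi}=\xi_{mi}/\sqrt M$. The $\xi_{mi}$ are independent, have mean zero and variance one, and obey $\mathbb Ee^{t\xi_{mi}}\le e^{K^2t^2/2}$ for all $t$. Their distributions may differ. Bernoulli and Gaussian entries have $K=1$.

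For fixed orthogonal projections $P,Q$ of ranks $p,q$, each of the bounds
$$\|PAQ\|\le C\sqrt{\frac{p+q+t}M},\qquad\|Q(A^\top A-I)Q\|\le C\sqrt{\frac{q+t}M} \tag{10}$$
holds with probability at least $1-e^{-t}$, the second provided $q+t\le M$. These are the standard net estimates of [17, Ch. 4]. If $W$ is fixed, has $q$ columns, and $\|W\|\le2$, then
$$\mathbb E\exp(c_1M\|W^\top a_j\|^2)\le2^q,\qquad c_1=1/(16K^2). \tag{11}$$
Indeed, linearizing the square with a standard Gaussian $g\in\mathbb R^q$ bounds the left side by $\mathbb E\exp(c_1K^2\|Wg\|^2)$.

Suppose $k\to\infty$ and $M/k\to\infty$. We call $f\in\mathbb R^M$ *flat* if $\|f\|=O(\sqrt k)$ and its $\lfloor M/\sqrt k\rfloor$ largest entries together have norm $o(\sqrt k)$.

**Lemma 3.** *(a) Fix a subspace $V\subseteq\mathbb R^N$ of dimension $O(k)$. With probability at least $1-e^{-k}$, all $Aw$ with $w\in V$ and $\|w\|=O(\sqrt k)$ are flat.*

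*(b) Fix $b>0$, a flat $f$, and $\omega$ with $\|f+\omega\|^2+(K^2-1)\|\omega\|^2\le(1+o(1))k$. Then*
$$\mathbb P(|\langle a_j,f+\omega\rangle|>b)\le\exp\Big(-(b^2+o(1))\frac M{2k}\Big).$$
*Equality holds if $\omega=0$ and $\|f\|^2=(1+o(1))k$.*

*Proof:* For (a), apply (10) to each of the $e^{o(M)}$ sets of $\lfloor M/\sqrt k\rfloor$ rows.

For (b), fix $\lambda$ and put $t_m=\lambda\sqrt M(f+\omega)_m/k$. Outside the $\lfloor M/\sqrt k\rfloor$ largest entries, $t_m=O(k^{-1/4})$, so $\log\mathbb Ee^{t_m\xi_{mj}}=(1+o(1))t_m^2/2$. On the largest entries this logarithm lies in $[0,K^2t_m^2/2]$, and there $f+\omega$ has norm at most $\|\omega\|+o(\sqrt k)$. Summing gives
$$\log\mathbb E\exp\Big(\frac{\lambda M}k\langle a_j,f+\omega\rangle\Big)\le(\lambda^2+o(1))\frac M{2k},$$
with equality in the stated case. Markov's inequality with $\lambda=\pm b$ gives the upper bound. The Gärtner–Ellis theorem [18, Thm. 2.3.6], with speed $M/k$ and limit $\lambda^2/2$, gives the lower bound. ■

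## III. Stability of the Homotopy Direction

In this section $M$ is large and $M\le N\le\exp(M^{1/10})$. Put
$$L=\log N,\qquad k=\frac{\delta^2M}{(2+\epsilon)L},\qquad\sigma=\sqrt{k/M}.$$
Then $\sigma\asymp L^{-1/2}\to0$ and $k\ge cL^9$. Fix $b,\kappa>0$ with
$$(2+\epsilon)b^2>2\delta^2,\qquad b+2\kappa<\delta. \tag{12}$$
For this $b$, the bound of Lemma 3(b) is at most $N^{-1-c}$.

### A. Normalized problems

An *instance* is a deterministic pair $(\theta,\omega)$ with $\|\chi(\theta)\|^2+K^2\|\omega\|^2\le k$. Its solution $x$ and residual $r$ are those of the problem on $J=\{i:|\theta_i|>\kappa\}$ with data $y=A\theta+\omega$. Note that $n=|J|\le k/\kappa^2$.

Zeroing entries of $\theta$ gives another instance. A superscript $j$ refers to the instance with $\theta_j$ zeroed, and we set $v^j=v(\operatorname{sign}x^j)$. All these objects are independent of $a_j$.

A statement holds *with overwhelming probability* (w.o.p.) if, for every fixed $D$, it fails with probability at most $N^{-D}$ for large $M$, uniformly over instances. Its constants may depend on $D$. For example, $|\langle a_j,f\rangle|\le C\sqrt{L/M}\,\|f\|$ w.o.p. whenever $f$ is independent of $a_j$.

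**Lemma 4.** *Let $\bar r=A\chi(\theta)+\omega$. Except with probability $Ce^{-\sqrt k}$,*
$$\|G\|\le C\sigma,\qquad\|r-\bar r\|\le C\sigma(n+\sqrt k)^{1/2},\qquad\|\bar r\|^2\le\|\chi(\theta)\|^2+\|\omega\|^2+o(k),$$
*and every pattern obeys $\|v(z)\|^2\le(1+o(1))k$. Also, w.o.p., for all $y'$ with $\|y'-y\|\le1/N$, the solution $x'$ on $J$ for the data $y'$ obeys*
$$\|\theta-x'\|_\infty\le C. \tag{13}$$

*Proof:* The bounds on $G$ and $\bar r$ follow from (10). The vector $f=A_{J^c}\theta_{J^c}+\omega$ is independent of $A_J$ and has norm $O(\sqrt k)$. Hence (10) gives
$$\|A_J^\top\bar r-\chi(\theta_J)\|=\|G\chi(\theta_J)+A_J^\top f\|\le C\sigma(n+\sqrt k)^{1/2}.$$
Put $h=x_J-\eta(\theta_J)$, so that $r=\bar r-A_Jh$. Monotonicity of the subdifferential gives $\langle A_J^\top r-\chi(\theta_J),h\rangle\ge0$. Equivalently,
$$\|A_Jh\|^2\le\langle A_J^\top\bar r-\chi(\theta_J),h\rangle,$$
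which bounds $r-\bar r$ as claimed. Then $\|z\|\le\|A_J^\top r\|\le(1+o(1))\sqrt k$, which bounds $v(z)$.

In (13) only $j\in J$ needs proof. Let $s=\theta_j-x_j'$. The residual $r'$ is also the residual on $J\setminus\{j\}$ for the data
$$y^j+sa_j+(y'-y). \tag{14}$$
With $P$ the projection onto the range of $A_{J\setminus\{j\}}$, (6) gives
$$|\langle a_j,r'-r^j\rangle|\ge|s|(\|a_j\|^2-\|Pa_j\|^2)-C/N\ge\tfrac34|s|-C/N.$$
Now $|\langle a_j,r'\rangle|\le1$, and $|\langle a_j,r^j\rangle|\le C\sqrt{kL/M}\le C$ w.o.p. ■

### B. Nearly tight constraints

The next lemma is the central estimate. It counts gaps down to the scale $1/\sqrt M$, which is the typical effect of one column on another constraint.

**Lemma 5.** *W.o.p., $\#\{i\in J:\gamma_i\le t/\sqrt M\}\le Ct\sqrt k$ for all $t\ge1$.*

*Proof:* We may assume $n\ge\sqrt k$, so $n\ge cL^{9/2}$. Since $n\le Ck$, a union bound over dyadic values reduces the claim to one $t\in[1,\sqrt k]$. Put $w=t/\sqrt M$ and $\nu=\sqrt{n/M}$. Call $i$ *near* if $\gamma_i\le w$; in that case $|x_i|\le w$.

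By Lemma 4, the following event $\mathcal E$ holds w.o.p. for a suitable $C_0$: $\|G\|\le1/4$, all entries of $A$ have magnitude at most $C_0\sqrt{L/M}$, and $|\theta_i|\le C_0$ for every near $i$.

Let $p=\lfloor\alpha L\rfloor$ for a small constant $\alpha>0$. The constants in Steps 1–3 do not depend on $\alpha$. We will use
$$\varrho:=p\sqrt{L/M}+\nu^2\sqrt p\le(o(1)+C\sqrt\alpha)\,\nu. \tag{15}$$
Fix $F\subseteq J$ with $|F|=p$ and $\|\theta_F\|_\infty\le C_0$. We claim that
$$\mathbb P(\mathcal E\text{ holds and every }i\in F\text{ is near})\le(Ct/\sqrt n)^p. \tag{16}$$
Since $p\log n\le L^2$, events of probability $Ce^{-\sqrt k}$ may be discarded in proving this.

*Step 1: a set of useful rows.* Let $y^0,r^0,\bar r^0$ belong to the instance with $\theta_F$ zeroed. Let $P$ project onto the range of $A_{J\setminus F}$. The entries of $\bar r^0$ are independent, with
$$\mathbb E(\bar r_m^0)^2\ge\kappa^2\nu^2/2,\qquad\mathbb E(\bar r_m^0)^4\le C\big(\mathbb E(\bar r_m^0)^2\big)^2.$$
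By the Paley–Zygmund and Chernoff inequalities, at least $cM$ of them exceed $c\nu$ in magnitude, except with probability $e^{-cM}$. Lemma 4 gives $\|r^0-\bar r^0\|^2=o(n)$, and $\sum_mP_{mm}\le n$. Hence there is a set $R$ of at least $cM$ rows such that
$$|r_m^0|\ge c\nu,\qquad P_{mm}\le C\nu^2\qquad(m\in R).$$
We condition on the columns outside $F$, which determine $R$.

*Step 2: reduction to a small ball.* For a possible value $U$ of $A_F$, let $\rho(U)$ be the residual on $J\setminus F$ for the data $y^0+U\theta_F$. Put $\Phi(U)=U^\top\rho(U)$. The residual $r$ corresponds to the data $y-A_Fx_F$ on $J\setminus F$. So, on the event in (16), $\|r-\rho(A_F)\|\le Cw\sqrt p$ by (6). It follows that
$$\|\Phi(A_F)-\zeta\|\le Cw\sqrt p\quad\text{for some }\zeta\in\{\pm1\}^F. \tag{17}$$

Call $U$ *regular* if its entries have magnitude at most $C_0\sqrt{L/M}$ and $\|PU\|\le C\nu$. By (10), $A_F$ violates the second requirement with probability at most $e^{-n}$. For regular $U$ and $m\in R$, (6) gives
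$$|\rho_m(U)-r_m^0|\le|(U\theta_F)_m|+P_{mm}^{1/2}\|PU\theta_F\|\le C\varrho.$$
For small $\alpha$, therefore, $\rho_m(U)$ has the sign of $r_m^0$ and magnitude at least $c\nu$.

*Step 3: counting along chains.* Generate each $\xi_{mi}$, $i\in F$, by drawing two independent copies and choosing one with a fair coin. With probability at least $c$, the distance between the copies lies in $[c,C]$. Except with probability $pe^{-cM}$, each column has at least $B=\lfloor cM\rfloor$ such entries in $R$. Select $B$ of them per column, and condition on everything except their coins. Label a coin "heads" when it gives the larger value of $\xi_{mi}r_m^0$.

The cube $\{0,1\}^B$ can be partitioned into $\binom B{\lfloor B/2\rfloor}\le2^B/\sqrt B$ chains [19]. A *cell* is a product of $p$ chains, one per column. Within a cell, $U$ is determined by the numbers of heads in its columns.

Take regular $U,U'$ in one cell. Let $E=U'-U$, and let $\ell\in\mathbb Z^F$ be the difference of their head counts. Column $i$ of $E$ has $|\ell_i|$ nonzero entries. These lie in $R$ and have size $\asymp M^{-1/2}$, and their products with $r_m^0$ share one sign. Thus
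$$\|E^\top\rho(U')\|\ge\frac{c\nu\|\ell\|}{\sqrt M},\qquad\|E\theta_F\|_1\le\frac{C\sqrt p\,\|\ell\|}{\sqrt M}.$$
Since $E\theta_F$ is supported on $R$, (6) also gives
$$\begin{aligned}\|U^\top(\rho(U')-\rho(U))\|&\le\|U^\top E\theta_F\|+\|PU\|\,\|PE\theta_F\|\\&\le C\big(\sqrt{pL/M}+\nu^2\big)\|E\theta_F\|_1\le\frac{C\varrho\|\ell\|}{\sqrt M}.\end{aligned}$$
By (15), for small $\alpha$ we obtain $\|\Phi(U')-\Phi(U)\|\ge c\nu\|\ell\|/\sqrt M$.

For a given $\zeta$, the regular points of a cell that satisfy (17) therefore have head counts in a ball of radius $Ct\sqrt p/\nu$. By comparing volumes, this ball contains at most $(Ct/\nu)^p$ integer points. Summing over cells and over $\zeta$ bounds the probability by
$$2^pB^{-p/2}(Ct/\nu)^p\le(C't/\sqrt n)^p.$$
This proves (16).

*Step 4: conclusion.* Let $Y$ be the number of near indices. By (16),
$$\mathbb E\Big[\binom Yp1_{\mathcal E}\Big]\le(Ct\sqrt n/p)^p.$$
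We have $\binom Yp\ge(Y/p)^p$ when $Y\ge p$, and $\sqrt n\ge p$. Hence $\mathbb P(\mathcal E,\ Y\ge\lambda Ct\sqrt n)\le\lambda^{-p}$. A large constant $\lambda$ makes this smaller than any prescribed power of $1/N$. ■

### C. Deleting one column

**Lemma 6.** *W.o.p., for all $j\le N$, all $y'$ with $\|y'-y\|\le1/N$, and all patterns $z$ of the problem on $J$ with data $y'$,*
$$X(z)\le C,\qquad\|v(z)-v^j\|\le Ck^{1/4},\qquad|\langle a_j,v(z^{-j})-v^j\rangle|\le C\sigma.$$

*Proof:* Whether or not $j\in J$, the vector $z^{-j}$ is a pattern on $J\setminus\{j\}$ for the data (14), with $|s|\le C$. Apply Lemma 2 on that set, with base data $y^j$ and base pattern $\operatorname{sign}x^j$. Both $W$ and $\gamma$ are independent of $a_j$. With $g=W^\top a_j$, (7) yields
$$M\|\gamma_\Delta\|^2\le C_2M\|g_\Delta\|^2+1. \tag{18}$$

Put $c_2=c_1/(2C_2)$. Condition on the other columns, and assume that Lemmas 4 and 5 hold for the base instance. By (11),
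$$\mathbb E\sum_{\Delta'\subseteq J\setminus\{j\}}e^{c_1M\|g_{\Delta'}\|^2-c_2M\|\gamma_{\Delta'}\|^2}\le\prod_i\big(1+2e^{-c_2M\gamma_i^2}\big)\le e^{C\sqrt k}.$$
By Markov's inequality, w.o.p. every exponent in the sum is at most $C\sqrt k$. Taking $\Delta'=\Delta$ and using (18), we find
$$M\|g_\Delta\|^2+M\|\gamma_\Delta\|^2\le C\sqrt k.$$
So at most $C\sqrt k$ indices of $\Delta$ have a gap above $1/\sqrt M$. Lemma 5 with $t=1$ then gives $|\Delta|\le C\sqrt k$.

By (8) and (9), $\|\beta\|\le Ck^{1/4}(1+X(z))$. Consequently
$$\|v(z)-v^j\|\le Ck^{1/4}(1+X(z)),$$
$$|\langle a_j,v(z^{-j})-v^j\rangle|\le\|g_\Delta\|\,\|\beta\|\le C\sigma(1+X(z)).$$
Finally, w.o.p. $|\langle a_j,v^j\rangle|\le C$ for all $j$. Hence $X(z)\le C+C\sigma(1+X(z))$, which gives $X(z)\le C$ because $\sigma\to0$. ■

## IV. Shrinkability and Sub-Gaussian Matrices

### A. Noisy measurements

Define the *effective sparsity* at level $\tau$ by
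$$S_\tau=\sum_{i=1}^N\min\Big\{\frac{x_0(i)^2}{\tau^2},1\Big\}+\frac{K^2\|e\|^2}{\tau^2}.$$

**Theorem 1.** *There are $c,M_0>0$, depending only on $K,\delta,\epsilon$, with the following property. Let $M_0\le M\le N\le\exp(M^{1/10})$. Fix any $x_0\in\mathbb R^N$, $e\in\mathbb R^M$ and $\tau_0>0$ with*
$$M\ge(2+\epsilon)\,\delta^{-2}S_{\tau_0}\log N.$$
*With probability at least $1-N^{-c}$, the following hold simultaneously for all $\tau\ge\tau_0$:*

1. *Programs (2) and (3) have the same unique solution $x_\tau$, and $\operatorname{supp}x_\tau\subseteq\operatorname{supp}x_0$.*
2. *Every pattern of $x_\tau$ obeys H1–H3.*
3. *Each $|x_\tau(i)|$ is nonincreasing in $\tau$. The common path therefore reaches $x_{\tau_0}$ from zero in at most $\|x_{\tau_0}\|_0$ steps.*

*Proof:* As in the primal-dual witness method [9], we solve a restricted problem and then check the omitted constraints. Let $\hat x_\tau$ solve (2) restricted to $J_\tau=\{i:|x_0(i)|>\kappa\tau\}$, and let $\hat r_\tau$ be its residual.

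*Step 1: discretization.* Let $\theta_\tau$ be $x_0/\tau$ with entries clipped to $[-N,N]$. For $\tau\ge\tau_0$, the pair $(\theta_\tau,e/\tau)$ is an instance with index set $J_\tau$. Denote its data by $y_\tau$.

The function $\|\theta_\tau\|_1+\|e\|/\tau$ is continuous, nonincreasing and at most $2N^2$. Split $[\tau_0,\infty)$ into $O(N^4)$ intervals $[t_l,t_{l+1})$, $l\ge0$, on which $J_\tau$ is constant and this function drops by at most $N^{-2}$. W.o.p. all $\|a_j\|^2\le2$, so $\|y_\tau-y_{t_l}\|\le1/N$ on each interval. By a union bound, we may assume Lemmas 3(a), 4 and 6 for all grid instances and all their one-column deletions.

By (13), the solution $x'$ for $y_\tau$ has the sign of $x_0(i)$ at every clipped entry. The optimality conditions then give $\hat x_\tau/\tau=x'+x_0/\tau-\theta_\tau$. Thus $x'$ has residual $\hat r_\tau/\tau$ and the same patterns as $\hat x_\tau$.

*Step 2: continuity.* For $j\ge1$, let $\tau_j=\max\{\tau_0,|x_0(j)|/\kappa\}$. This grid point is the first level at which $j\notin J_\tau$. For the instance at $\tau_j$, Lemmas 3(a) and 4 show that $r^j-\omega$ is flat and
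$$\|r^j\|^2+(K^2-1)\|\omega\|^2\le(1+o(1))k.$$
By Lemma 3(b), $|\langle a_j,r^j\rangle|\le b$ except with probability $N^{-1-c}$. Also $\|r-r^j\|\le\kappa\|a_j\|$ by (6). So, with probability at least $1-N^{-c}$,
$$|\langle a_j,\hat r_{\tau_j}\rangle|\le(b+2\kappa)\tau_j<\tau_j\quad\text{for all }j. \tag{19}$$

By (19), dropping indices from $J_\tau$ does not change the solution at the level where they are dropped. Hence $\hat x_\tau$ is continuous and piecewise linear. On a piece with sign vector $z$,
$$\frac{d\hat x_\tau}{d\tau}=-d(z),\qquad\frac{d\hat r_\tau}{d\tau}=v(z). \tag{20}$$

*Step 3: the independent directions.* Write $v_l^j$ for $v^j$ at $t_l$. Let $l_j$ be the largest $l$ such that $v_0^j,\dots,v_l^j$ can be split into at most $L+1$ groups of diameter at most $2\sqrt{k/L}$. The index $l_j$, the groups, and a representative of each group can all be chosen independently of $a_j$.

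The representatives are flat and have squared norm at most $(1+o(1))k$, so Lemma 3(b) applies to them. W.o.p., each difference between a vector and its representative has inner product $O(\sigma)$ with $a_j$. So, with probability at least $1-N^{-c}$,
$$|\langle a_j,v_l^j\rangle|\le b+C\sigma\quad\text{for all }j\text{ and all }l\le l_j. \tag{21}$$

*Step 4: induction along the path.* We show by induction on $l$ that all patterns on $[t_l,t_{l+1})$ obey $X(z)<\delta$. Suppose this holds on the earlier intervals. By H3, (20) and continuity, the sign vectors of $\hat x_{t_0},\dots,\hat x_{t_l}$ are nested.

Their vectors $v(z)$ have squared norm at most $2k$. Group them by the value of $\lfloor L\|v(z)\|^2/(2k)\rfloor$. By (4), this gives at most $L+1$ groups of diameter at most $\sqrt{2k/L}$. By Lemma 6, passing to $v_0^j,\dots,v_l^j$ moves each vector by $O(k^{1/4})=o(\sqrt{k/L})$. Hence $l\le l_j$ for every $j$. Now (21) and Lemma 6 give $X(z)\le b+C\sigma<\delta$ on $[t_l,t_{l+1})$.

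*Step 5: the omitted constraints.* By (19), (20) and H2, $|\langle a_j,\hat r_\tau\rangle|<\tau$ for all $\tau\ge\tau_j$, that is, whenever $j\notin J_\tau$. So $\hat x_\tau$ solves the unrestricted program (2), with the same patterns. It is the only solution, because all solutions share one residual and $A_{J_\tau}$ has full column rank. Lemma 1 gives the claim about (3). Monotonicity follows from H3 and (20), and each breakpoint then removes at least one index as $\tau$ increases. ■

**Remark.** *For a Bernoulli matrix, an $S$-sparse signal and $\delta=1$, the hypothesis holds if $M\ge(2+\epsilon)(S+\|e\|^2/\tau_0^2)\log N$. To first order, this is the condition under which [10, Thm. 3] excludes false selections for a Gaussian matrix at the single value $\tau_0$.*

### B. Noiseless measurements

**Theorem 2.** *Let $e=0$, and let $x_0$ be any fixed vector with exactly $S$ nonzero entries. Let $S\to\infty$ with $M\le N$, and let $P_\delta$ be the probability that $x_0$ is $\delta$-shrinkable.*

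*(a) If $M\ge(2+\epsilon)\delta^{-2}S\log N$, then $P_\delta\to1$. In particular, with probability tending to one, LASSO and DS follow the same path and recover $x_0$ in at most $S$ steps.*

*(b) If $M/S\to\infty$ and $M\le(2-\epsilon)\delta^{-2}S\log N$, then $P_\delta\to0$. When $\delta=1$, the following also holds with probability tending to one: either $x_0$ is not the unique minimizer of $\|x\|_1$ subject to $Ax=y$, or (2) and (3) have no common solution for any sufficiently small $\tau>0$.*

*(c) If $N^a\le S\le N^{1-a}$ for a fixed $a>0$, and $\delta^2M/S-2\log N+\log\log N\to t\in\mathbb R$, then*
$$P_\delta\to\exp\Big(-\frac2{\sqrt\pi}\,e^{(\delta^2-t)/2}\Big).$$

*Proof:* Write $\Gamma=\operatorname{supp}x_0$, $z_0=\operatorname{sign}x_0$ and $L=\log N$.

**(a)** Apply Theorem 1 to a fixed set of $M$ columns containing $\Gamma$, with $\tau_0=\min_{i\in\Gamma}|x_0(i)|/M$. By (13) in Step 1 of its proof, $\operatorname{sign}x_{\tau_0}=z_0$, and so $x_{\tau_0}=x_0-\tau_0d(z_0)$. If a pattern $z$ obeys H1–H3, moving along $-d(z)$ preserves optimality until an entry vanishes. The shrinkage procedure therefore visits only patterns of this path.

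Hence, with probability tending to one, the procedure succeeds for the matrix $A_\Gamma$. It produces nested vectors $z_0,\dots,z_S=0$ that depend only on $A_\Gamma$. Put $v_i=v(z_i)$. The procedure succeeds for $A$ exactly when, in addition,
$$\max_i|\langle a_j,v_i\rangle|<\delta\quad\text{for all }j\notin\Gamma. \tag{22}$$

Use Lemma 3 with $k=S$. With probability tending to one, the $v_i$ are flat and $\|v_i\|^2\le(1+o(1))S$. By (4), they form at most $L+1$ groups of diameter at most $\sqrt{2S/L}$. The argument of Step 3 bounds the maximum in (22) by $b+o(1)<\delta$ for all $j\notin\Gamma$.

**(b)** With probability tending to one, $v_0=v(z_0)$ is flat and $\|v_0\|^2=(1+o(1))S$. Given such an $A_\Gamma$, the events $|\langle a_j,v_0\rangle|>\delta$, $j\notin\Gamma$, are independent. By Lemma 3(b), each has probability at least $N^{-1+c}$. So one of them occurs with probability tending to one, and H2 fails.

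For the second claim, suppose that $x_0$ is the unique minimizer. Then all LASSO solutions tend to $x_0$ as $\tau\to0$, so for small $\tau$ they have the signs $z_0$ on $\Gamma$. Suppose such a solution $x$ also solves (3). Put $h=(x_0-x)/\tau$ and $g=A^\top Ah\in\partial\|x\|_1$.

Linear programming duality gives $\lambda$ with $A^\top A\lambda\in\partial\|x\|_1$ and $g_i\lambda_i=|\lambda_i|$ for all $i$. Since $\operatorname{supp}h\subseteq\operatorname{supp}x$,
$$\|Ah\|^2=\langle A\lambda,Ah\rangle=\|\lambda\|_1\ge\|A\lambda\|^2.$$
Thus $A\lambda=Ah$. For small $s>0$, the vector $x''=x_0+s(\lambda-h)$ satisfies $Ax''=y$ and $\|x''\|_1=\langle g,x''\rangle=\|x_0\|_1$. Uniqueness forces $\lambda=h$.

For $i\notin\Gamma$ we then have $0=g_i(\lambda_i-h_i)=|\lambda_i|+|x_i|/\tau$. So $x$ is supported on $\Gamma$, which gives $Ah=v_0$ and $\|A^\top v_0\|_\infty\le1$. This contradicts the event found above.

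**(c)** Here $\log M\le(1-a/2)L$. So the first part of the proof of (a) still applies, for some $\epsilon>0$ and with $k\asymp S$ in Section III. It remains to find the probability of (22).

*The directions have small entries.* We claim that, with probability tending to one,
$$\max_i\|v_i\|_\infty\le CM^{1/3}. \tag{23}$$
Fix a grid instance and a row $m$. Let $\tilde x$, $\tilde z=\operatorname{sign}\tilde x$ and $\tilde d$ be the solution, sign vector and direction computed with row $m$ deleted. By (10), the reduced Gram matrix is still $I+o(1)$ w.o.p.

The vector $\tilde x$ also solves the problem on $J$ for the full matrix when $y_m$ is replaced by $(A\tilde x)_m$. Call this change of data $f$. By independence of row $m$, (6) and (13), w.o.p.
$$\|f\|\le C\sqrt{L/M}\,\|\theta-\tilde x\|\le C\sqrt{L/M}\,(\sqrt S+\|f\|).$$
So $\|f\|\le C$. By (7) and Lemma 5 with $t=M^{1/6}$, any bounded change of data alters $O(M^{2/3})$ entries of a pattern.

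Every pattern $z$ on this grid interval therefore differs from $\tilde z$ in $O(M^{2/3})$ places. By (8), (9) and Lemma 6, $\|v(z)-v(\tilde z)\|\le CM^{1/3}$. The Sherman–Morrison formula gives $|v_m(\tilde z)|\le|(A\tilde d)_m|$, and the right side is $O(1)$ w.o.p. by independence. A union bound over rows and grid points proves (23).

*Gaussian comparison.* Condition on $A_\Gamma$, fix $j\notin\Gamma$, and put $s_i=\|v_i\|^2$. By (4) and (5), $\langle v_i,v_{i'}\rangle=\min\{s_i,s_{i'}\}$ and $0\le s_i-s_{i+1}\le C$. Select $q=O(L^{10})$ indices, including $0$ and $S$, whose values $s_i$ have spacing $O(S/L^{10})$. Restricting the maximum in (22) to these indices changes it by $O(L^{-5})$, except with probability $N^{-2}$.

We use the following case of Zaitsev's theorem [20, Thm. 1.1], in its coupling form. If $w_m\in\mathbb R^q$ and $\|w_m\|\le\varrho$, then for each $\lambda>0$ the sum $\sum_m\xi_{mj}w_m$ can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $\lambda$ with probability at most
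$$Cq^{5/2}\exp\big(-c\lambda/(q^{5/2}\varrho)\big).$$
By (23) we may take $\varrho=C\sqrt q\,M^{-1/6}$. For $\lambda=L^{-5}$ the bound is less than $N^{-2}$.

The Gaussian vector is a standard Brownian motion $\mathcal B$ sampled at the selected times $s_i/M$. Between these times $\mathcal B$ oscillates by $O(L^{-5})$, except with probability $N^{-2}$. Let $p_j$ be the conditional probability that column $j$ violates (22). The reflection principle gives, uniformly in $j$,
$$p_j=\mathbb P\Big(\sup_{[0,s_0/M]}|\mathcal B|\ge\delta+O(L^{-5})\Big)+O(N^{-2})=(4+o(1))\frac{e^{-\psi/2}}{\sqrt{2\pi\psi}},\qquad\psi=\frac{\delta^2M}{s_0}.$$

*The value of $s_0$.* With $G=A_\Gamma^\top A_\Gamma-I$, the Neumann series gives
$$s_0=S-z_0^\top Gz_0+\|Gz_0\|^2+O(S\|G\|^3).$$
The second term is $O_{\mathbb P}(S/\sqrt M)$. Also, $Gz_0$ is a sum of independent centered vectors $Y_m$, one per row, with
$$\mathbb E\|Y_m\|^2=\frac{S^2+O(S)}{M^2},\qquad\mathbb E\|Y_m\|^4\le\frac{CS^4}{M^4},\qquad\|\operatorname{Cov}Y_m\|\le\frac{CS}{M^2}.$$
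So $\|Gz_0\|^2$ has mean $(1+o(1))S^2/M$ and variance $O(S^4/M^3+S^3/M^2)$. It follows that $M/s_0=M/S-1+o_{\mathbb P}(1)$, and hence
$$\psi=2L-\log L+t-\delta^2+o_{\mathbb P}(1).$$
Therefore $\sum_{j\notin\Gamma}p_j\to\frac2{\sqrt\pi}e^{(\delta^2-t)/2}$ in probability. The conditional probability of (22) is $\prod_{j\notin\Gamma}(1-p_j)$, which proves (c). ■

## V. Discussion

Theorem 2 lowers the number of random measurements needed for shrinkability from order $S^2\log N$ to the optimal $(2+o(1))\delta^{-2}S\log N$. The lower bound uses only the first shrinkage step. Thus, to first order, requiring H1–H3 along the whole path costs no more than requiring H2 on the true support. The constant 2 and the limit law are the same for every sub-Gaussian ensemble, and they do not depend on the signs or amplitudes of the signal.

As in the question posed in [1], the signal is fixed before the matrix is drawn, whereas the coherence condition covers all $S$-sparse signals at once. We have proved sharpness only for noiseless sparse signals. The proof of Lemma 5 uses the independence of the entries within each column, so it does not cover structured ensembles such as subsampled Fourier matrices.
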